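# Nearly convex sets as subdifferential domains: a short proof by geometric means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moffat, Moursi and Wang proved that the interior of a two-dimensional polyhedral set, together with its vertices, is the subdifferential domain of a proper lower semicontinuous convex function. We give a short proof, based on one explicit formula and the inequality of arithmetic and geometric means. A second, independent formula shows that the subdifferential domains in $\mathbb R^n$ are exactly the nonempty nearly convex $F_\sigma$ sets.

## 1 Introduction

By a theorem of Minty [4], the domain of a maximally monotone operator on $\mathbb R^n$ lies between a convex set and its closure. Such a domain need not be convex, even for a subdifferential. The classical example is Rockafellar's function [7, page 218], equal to $\max\{1-\sqrt{\xi_1},|\xi_2|\}$ on the half-plane $\xi_1\ge0$. Moffat, Moursi and Wang [5] developed a calculus of nearly convex sets and asked which of them are subdifferential domains. For later uses of near convexity in generalized differentiation and optimization, see [3, 6, 9].

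The main construction of [5], Theorem 7.7 there, says that a planar polyhedral set with nonempty interior becomes a subdifferential domain when its edges are deleted and its vertices are retained. Its proof, the only one known to us, analyzes two variants of Rockafellar's function, places a copy of one of them along each edge, and applies the subdifferential sum rule.

Our aim is to replace that argument by one formula. *Evaluate the constraints of the polyhedral set at $x$, and take the negative of the geometric mean of the two smallest values.* As one moves a distance $t$ inward from a vertex, both values are of order $t$, so the slope is finite. As one moves inward from any other boundary point, only one of them is of order $t$, so the function falls like $-\sqrt t$.

Section 2 fixes notation and recalls three textbook facts. Section 3 contains the new proof. Section 4, which that proof does not use, describes all subdifferential domains in $\mathbb R^n$. In Section 5 we return to the three questions that close [5].

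## 2 Preliminaries

### 2.1 Notation and terminology

The space $\mathbb R^n$ carries its usual inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\operatorname{cl}$, $\operatorname{int}$ and $\operatorname{ri}$ for closure, interior and relative interior. A set $E$ is *nearly convex* if $D\subseteq E\subseteq\operatorname{cl}D$ for some convex set $D$. It is $F_\sigma$ if it is a countable union of closed sets, and *polyhedral* if it is a finite intersection of closed half-spaces. The *vertices* of a polyhedral set are its extreme points.

For a proper function $f:\mathbb R^n\to\left]-\infty,+\infty\right]$, put $\operatorname{dom}f:=\{x\mid f(x)<+\infty\}$,
$$\partial f(x):=\{u\mid(\forall y\in\mathbb R^n)\ f(y)\ge f(x)+\langle u,y-x\rangle\},$$
and $\operatorname{dom}\partial f:=\{x\mid\partial f(x)\ne\varnothing\}\subseteq\operatorname{dom}f$. Thus $x\in\operatorname{dom}\partial f$ exactly when some affine minorant of $f$ agrees with $f$ at $x$. Moreover, for $x\in\operatorname{dom}f$ and $z\in\mathbb R^n$,
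$$\lim_{t\downarrow0}\frac{f((1-t)x+tz)-f(x)}{t}=-\infty\quad\Rightarrow\quad\partial f(x)=\varnothing,\tag{1}$$
since any $u\in\partial f(x)$ would bound the quotient below by $\langle u,z-x\rangle$.

### 2.2 Auxiliary results on convex sets and functions

**Fact 2.1** (See [7, Theorem 23.4].) *If $f$ is a proper convex function on $\mathbb R^n$, then $\operatorname{int}\operatorname{dom}f\subseteq\operatorname{dom}\partial f$.*

**Fact 2.2** *On $[0,+\infty[^2$, the function $(a,b)\mapsto\sqrt{ab}$ is concave and satisfies $\sqrt{ab}\le\frac12(a+b)$.*

*Proof.* Both claims follow from $\sqrt{ab}=\inf_{s>0}\frac12(sa+b/s)$. ∎

The last fact is the usual description of a polygon by one inequality per edge.

**Fact 2.3** *Let $P=\{x\in\mathbb R^2\mid\ell_1(x)\ge0,\dots,\ell_m(x)\ge0\}$ have nonempty interior, where the $\ell_i$ are affine and no inequality is redundant. A point $x\in P$ is an interior point, a boundary point other than a vertex, or a vertex, according as none, exactly one, or at least two of the $\ell_i$ vanish at $x$.*

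*Proof.* No $\ell_i$ is constant, since it would then be redundant. In the first two cases, $P$ therefore coincides near $x$ with the plane, or with a half-plane having $x$ on its boundary. Suppose that $\ell_i(x)=\ell_j(x)=0$ with $i\ne j$. We cannot have $\ell_i=\lambda\ell_j$, because $\lambda>0$ makes an inequality redundant and $\lambda<0$ confines $P$ to a line. So the two zero lines meet only at $x$. Then $x$ is the unique minimizer of $\ell_i+\ell_j$ on $P$, hence a vertex. ∎

## 3 Nearly convex sets in $\mathbb R^2$

**Theorem 3.1** (Moffat–Moursi–Wang [5, Theorem 7.7]) *Let $P\subseteq\mathbb R^2$ be a polyhedral set, bounded or not, with nonempty interior, and let $V$ be its set of vertices. Then some proper lower semicontinuous convex function $f$ on $\mathbb R^2$ satisfies*
$$\operatorname{dom}\partial f=(\operatorname{int}P)\cup V.$$

*Proof.* If $P=\mathbb R^2$, take $f:=0$. Otherwise write $P$ as in Fact 2.3, with $m\ge1$. Put $\ell_0:=1$ and
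$$f(x):=\begin{cases}\displaystyle\max_{0\le i<j\le m}\Big(-\sqrt{\ell_i(x)\,\ell_j(x)}\Big)&\text{if }x\in P,\\[2mm]+\infty&\text{otherwise.}\end{cases}\tag{2}$$
On the closed convex set $P$, this is a maximum of finitely many continuous convex functions, by Fact 2.2. Hence $f$ is proper, lower semicontinuous and convex. It vanishes on the boundary of $P$. Let $x\in P$.

*Case 1: $x\in\operatorname{int}P$.* Then $\partial f(x)\ne\varnothing$ by Fact 2.1.

*Case 2: $x$ is a vertex.* Choose $i<j$ with $\ell_i(x)=\ell_j(x)=0$. By Fact 2.2, the affine function $-\frac12(\ell_i+\ell_j)$ is a minorant of $f$. Both functions vanish at $x$, so $\partial f(x)\ne\varnothing$.

*Case 3: $x$ is any other boundary point.* Take $z\in\operatorname{int}P$ and put $x_t:=(1-t)x+tz$ for $0<t<1$. Expanding the product and dropping two nonnegative terms gives, for all $i<j$,
$$\ell_i(x_t)\,\ell_j(x_t)\ \ge\ t(1-t)\big[\ell_i(x)\ell_j(z)+\ell_i(z)\ell_j(x)\big].$$
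Each bracket is positive, because only one of $\ell_0,\dots,\ell_m$ vanishes at $x$ and none vanishes at $z$. If $c>0$ is the smallest bracket, then
$$\frac{f(x_t)-f(x)}{t}\le-\sqrt{\frac{c(1-t)}{t}}\to-\infty\qquad(t\downarrow0).$$
By (1), $\partial f(x)=\varnothing$. ∎

**Remark 3.2** The proof in [5] uses one model function for bounded edges and another for rays [5, Examples 7.5 and 7.6]. Their subdifferentials are computed in an appendix, with the help of the representation of subgradients through limits of gradients [7, Theorem 25.6]. The models are then translated, rotated and dilated, and combined by the sum rule. Formula (2) needs none of these steps, and it treats segments, rays and full lines alike.

Even Fact 2.1 can be avoided. If $x\in\operatorname{int}P$ and the pair $(i,j)$ attains the maximum in (2), put $s:=\sqrt{\ell_j(x)/\ell_i(x)}$. Then $-\frac12(s\ell_i+\ell_j/s)$ is an affine minorant of $f$ that agrees with $f$ at $x$.

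**Remark 3.3** The idea of removing subgradients with a square root inside a maximum comes from Rockafellar's example. The function $-\sqrt{\xi_1\xi_2}$ on the nonnegative quadrant is also a textbook example. What (2) adds is the maximum over pairs of constraints, which carries the behavior of that function to every corner of $P$ at once.

The constant $\ell_0$ only ensures that there is a pair to maximize over, so it may be omitted when $m\ge2$.

**Example 3.4** Let $P$ be the trapezoid with vertices $(\pm1,1)$ and $(\pm3,-1)$, as in [5, Example 7.8]. For $(\xi_1,\xi_2)\in P$, let $a$ and $b$ be the two smallest entries of the list
$$1+\xi_2,\qquad1-\xi_2,\qquad2+\xi_1-\xi_2,\qquad2-\xi_1-\xi_2.$$
The function equal to $-\sqrt{ab}$ on $P$ and to $+\infty$ elsewhere is convex and lower semicontinuous. It has subgradients precisely in the open trapezoid and at the four vertices.

## 4 Nearly convex sets in $\mathbb R^n$

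The same three cases settle the general problem once (2) is replaced by a countable supremum. We use the gauge, as [5, Theorem 7.1] does for open sets. We also use Asplund's observation [1] that, for a nonempty set $F$ with distance function $d_F$, the function
$$\|x\|^2-d_F(x)^2=\sup_{y\in F}\big(2\langle x,y\rangle-\|y\|^2\big)\tag{3}$$
is convex in $x$.

**Fact 4.1** (See, e.g., [2, Chapter C].) *Let $C\subseteq\mathbb R^n$ be closed and convex, with $0\in\operatorname{int}C$. Its gauge $\rho(x):=\inf\{t>0\mid x\in tC\}$ is finite, continuous, convex and positively homogeneous. Moreover, $C=\{\rho\le1\}$ and $\operatorname{int}C=\{\rho<1\}$.*

**Theorem 4.2** *Every nonempty nearly convex $F_\sigma$ set $E\subseteq\mathbb R^n$ equals $\operatorname{dom}\partial f$ for some proper lower semicontinuous convex function $f$.*

*Proof.* Let $D\subseteq E\subseteq C:=\operatorname{cl}D$ with $D$ convex. By [7, Theorems 6.2 and 6.3], $\varnothing\ne\operatorname{ri}C=\operatorname{ri}D\subseteq E$. Translate so that $0\in\operatorname{ri}C$. It suffices to construct $f$ on the linear span of $C$, since extension by $+\infty$ preserves convexity, lower semicontinuity and the subdifferential domain. We may thus assume that $0\in\operatorname{int}C\subseteq E\subseteq C$.

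Let $\rho$ be the gauge of $C$, and write $E=\bigcup_{k\ge1}F_k$ with each $F_k$ nonempty and closed. Define
$$\delta_k:=\min\{1/k,\ d_{F_k}^2\},\qquad f_k:=\|\cdot\|^2-\delta_k+k(\rho-1),\qquad f:=\sup_{k\ge1}f_k.\tag{4}$$
By (3), the function $\|\cdot\|^2-\delta_k$ is a maximum of two convex functions. Hence each $f_k$ is finite, continuous and convex, and $f$ is lower semicontinuous and convex. Since $0\le\delta_k\le1/k$, we have $f=+\infty$ outside $C$, and $f\le\|\cdot\|^2$ on $C$ with equality on the boundary. In particular, $f$ is proper and $\operatorname{dom}f=C$. Let $x\in C$.

*Case 1: $x\in\operatorname{int}C$.* Then $\partial f(x)\ne\varnothing$ by Fact 2.1.

*Case 2: $x\in E\setminus\operatorname{int}C$.* Choose $k$ with $x\in F_k$. Then $f_k(x)=\|x\|^2=f(x)$ and $f_k\le f$. So $\partial f(x)$ contains $\partial f_k(x)$, which is nonempty by Fact 2.1.

*Case 3: $x\in C\setminus E$.* Then $\rho(x)=1$ and $f(x)=\|x\|^2$. For $x_t:=(1-t)x$ with $0<t<1$, we obtain
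$$f_k(x_t)\le f(x)-\delta_k(x_t)-kt.\tag{5}$$
Fix an integer $N\ge1$. If $k\ge N$, the right side of (5) is at most $f(x)-Nt$. For each of the finitely many $k<N$, the same bound holds for small $t$, because $\delta_k(x_t)\to\delta_k(x)>0$. Hence $f(x_t)\le f(x)-Nt$ for all sufficiently small $t>0$. As $N$ is arbitrary, (1) with $z=0$ gives $\partial f(x)=\varnothing$. ∎

The converse follows from known results.

**Fact 4.3**

(i) [8, Theorem 12.41] *The domain and the range of a maximally monotone operator on $\mathbb R^n$ are nearly convex.*

(ii) [8, Theorem 12.17], [7, Theorem 12.2 and Corollary 23.5.1] *If $f$ is proper, lower semicontinuous and convex, then so is its Fenchel conjugate $f^*$. Moreover, $\partial f$ is maximally monotone and $\partial f^*=(\partial f)^{-1}$.*

**Corollary 4.4** *For a nonempty set $E\subseteq\mathbb R^n$, these conditions are equivalent:*

(i) *$E$ is nearly convex and $F_\sigma$.*

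(ii) *$E$ is the domain of $\partial f$ for some proper lower semicontinuous convex $f$.*

(iii) *$E$ is the domain of a maximally monotone operator.*

*The same holds with "range" in place of "domain" in* (ii) *and* (iii).

*Proof.* (i)⇒(ii) is Theorem 4.2, and (ii)⇒(iii) follows from Fact 4.3(ii).

(iii)⇒(i): Near convexity is Fact 4.3(i). The closure of a monotone graph is monotone, so a maximally monotone graph is closed. It is therefore a countable union of compact sets, and so is its projection $E$.

For ranges, replace $f$ by $f^*$ and the operator by its inverse. ∎

The $F_\sigma$ condition is a real restriction, even for convex sets.

**Example 4.5** Let $n\ge2$, let $B$ be the closed unit ball, and let $Q$ be a countable dense subset of the unit sphere $S$. The set $E:=B\setminus Q$ is convex, because the open segment between two distinct points of $B$ misses $S$.

Suppose that $E=\bigcup_kF_k$ with each $F_k$ closed. Each $F_k\cap S$ misses $Q$, so it is nowhere dense in $S$. Single points are nowhere dense in $S$ as well. Then $S=Q\cup\bigcup_k(F_k\cap S)$ contradicts Baire's theorem. By Corollary 4.4, $E$ is neither the domain nor the range of a maximally monotone operator.

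## 5 Discussions and open problems

Formula (2) proves the polyhedral theorem by counting the constraints that vanish at a point. Formula (4) is less explicit, but it answers the three questions of [5, Section 8].

The first two ask whether every convex set, and every nearly convex set, in $\mathbb R^n$ with $n\ge2$ is the domain or range of a subdifferential or of a maximally monotone operator. Both answers are negative by Example 4.5. For nonempty sets, Corollary 4.4 shows that failure to be $F_\sigma$ is the only obstruction. The third asks how ranges of subdifferentials differ from ranges of maximally monotone operators. By Corollary 4.4, the two classes coincide in $\mathbb R^n$.

Our arguments leave two related questions unanswered.

1. Which pairs of subsets of $\mathbb R^n$ occur as the domain and the range of one subdifferential?
2. Which subsets of an infinite-dimensional Hilbert space are subdifferential domains?
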